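# Learning k-term DNF formulas with one sweep per term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Angluin's theorem that, for fixed $k$, the $k$-term DNF formulas can be identified exactly in polynomial time from membership queries and equivalence queries with $k$-term hypotheses. If at most $k-1$ suitable variables of a positive example are held fixed, the greedy procedure for monotone formulas recovers a term of an arbitrary $k$-term formula, up to those variables. Trying all the possibilities gives the theorem.

## 1 Introduction

We study the identification of an unknown DNF formula with at most $k$ terms by a learner whose hypotheses must also have at most $k$ terms. Pitt and Valiant [9] showed that for $k \geq 2$ this cannot be done in polynomial time from random examples unless RP = NP. Angluin [2] showed that for each fixed $k$ it can be done with equivalence and membership queries. Her proof passes to a nonredundant formula and constructs a *discriminant*, a system of $k(k-1)$ literals that separates the terms from one another. A case analysis then recovers each term from the sensitive literals of an assignment that satisfies it alone.

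Blum and Rudich [5] obtained a running time polynomial in $n$ and $2^k$ by allowing larger hypotheses. They sweep through the bits of a positive example to reach an assignment satisfying just one term, and then read off most of that term from the sensitive literals. Alman, Nadimpalli, Patel and Servedio [1] refine this method, and we follow their account of it. Kushilevitz [8] gives a short reduction to learning finite automata, but its hypotheses are not $k$-term formulas. Other algorithms with DNF hypotheses appear in [4,6,7]; we have not compared their proofs with ours in detail.

This note proves Angluin's theorem from one short lemma. It needs no nonredundancy, discriminants or sensitive sets, and no separate argument for isolating a term. The algorithm is deterministic, and its query bounds have the same order in $n$ as those of [2].

The ingredients have earlier sources. The greedy sweep is the procedure of Valiant [10] and Angluin [3] for monotone formulas. Enumerating a few literals that switch off unwanted terms is the idea behind [2], and generating candidate terms from positive counterexamples goes back at least to [5,6]. The set of variables we hold fixed is the *protected set* of [1, Definition 4], which is introduced there to rephrase an argument of [5]. What we add is the observation that once this set is held fixed, a single sweep from *any* positive example returns exactly a term of the formula together with the fixed literals.

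## 2 Preliminaries

### 2.1 Propositional formulas

The variables are $X_1, \ldots, X_n$, and the *literals* are the variables and their negations. We regard a *term* as a set of literals, no two of them complementary, standing for their conjunction. The empty term is always true. A *$k$-term DNF formula* is the disjunction of a list of at most $k$ terms. The empty list gives the false formula $\perp$, and $\psi + t$ denotes $\psi$ with the term $t$ appended.

### 2.2 Special notation

We identify an assignment with the set of $n$ literals that it makes true. Thus $a$ satisfies the term $t$ exactly when $t \subseteq a$, and every subset of an assignment is a term. For $L \in a$, we write $a[L]$ for the assignment in which $L$ is replaced by its complement.

### 2.3 Queries

The learner knows $n$ and $k$, and the target is an unknown $k$-term DNF formula $\phi$. A *membership query* asks whether a given assignment satisfies $\phi$. An *equivalence query* presents a $k$-term DNF formula $\psi$. The answer is *yes* if $\psi$ and $\phi$ agree on all assignments, and otherwise it is an arbitrary assignment on which they differ, called a *counterexample*. To *identify $\phi$ exactly* is to output a $k$-term DNF formula equivalent to it.

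## 3 The monotone case

This section is only motivation. Suppose $\phi$ has no negated variables and $a$ satisfies $\phi$. Visit the variables that are 1 in $a$, and lower each to 0 if $\phi$ stays true. The variables left at 1 form a term of $\phi$. This works because lowering a variable never makes a false term true.

With negations the method fails. For $\phi = X_1X_2 + \neg X_1 X_3$ it moves from 111 to 011 to 001 and reports $X_3$, which does not even imply $\phi$. The damage is done in the first move, which switches on the second term. Holding $X_1$ fixed would have prevented it. In general one fixed variable per false term is enough, and a positive example has fewer than $k$ false terms.

## 4 Main result

**Theorem 1 (Angluin [2])** *For each fixed $k \geq 0$, a deterministic algorithm exactly identifies every $k$-term DNF formula over $n$ variables in time polynomial in $n$, using membership queries and equivalence queries with $k$-term DNF formulas.*

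### 4.1 The main subprocedure

The inputs are an assignment $a$ and a set $P \subseteq a$ of literals to be held fixed.

**The subprocedure *SWEEP*$(a,P)$**

1. Set $b = a$.
2. For each $L \in a - P$, in order of the variables, ask whether $b[L]$ satisfies $\phi$. If it does, replace $b$ by $b[L]$.
3. Return the term $a \cap b$.

Say that $P \subseteq a$ *protects* $a$ if every term of $\phi$ that is false under $a$ contains the complement of a literal of $P$. If $a$ satisfies $\phi$, then some $P$ with $|P| < k$ protects $a$: at most $k-1$ terms are false under $a$, and we take one literal of $a$ contradicting each.

**Lemma 2** *If $a$ satisfies $\phi$ and $P$ protects $a$, then SWEEP$(a,P)$ returns $t \cup P$ for some term $t$ of $\phi$ that $a$ satisfies.*

The sweep visits only satisfying assignments, so its final assignment $b$ satisfies some term $t$ of $\phi$. Since $P \subseteq b$, every term of $\phi$ false under $a$ is false under $b$. Hence $a$ also satisfies $t$, and $t \cup P \subseteq a \cap b$.

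No variable is changed twice, so the literals of $t$, being true at the start and at the end, are true throughout. If $L \in a$ lies outside $t \cup P$, then flipping $L$ in its turn left $t$ true, so the flip was accepted and $L \notin b$. Thus $a \cap b = t \cup P$, and Lemma 2 is proved.

### 4.2 The learning algorithm

The learner knows neither $P$ nor which of its literals belong to $t$, so it tries every possibility. The algorithm is the call *LEARN*$(\perp)$.

**The procedure *LEARN*$(\psi)$**

1. Make an equivalence query with $\psi$. If the answer is *yes*, output $\psi$ and stop the entire computation. Otherwise let $a$ be the counterexample.
2. If $\psi$ has fewer than $k$ terms, then for all sets $Q \subseteq P \subseteq a$ with $|P| < k$, compute $u = \textit{SWEEP}(a,P)$ and call *LEARN*$(\psi + (u - Q))$.

Every formula queried has at most $k$ terms, and any output has been confirmed by the teacher. It remains to bound the work and to show that there is an output.

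If $k = 0$ the first query succeeds, so let $k \geq 1$. A pair $(P,Q)$ can be described by $k-1$ entries, each either blank or a literal of $a$ marked as in or out of $Q$. So there are at most $(2n+1)^{k-1}$ pairs. The recursion has depth at most $k$, and therefore makes at most $(k+1)(2n+1)^{k(k-1)}$ calls. Each call costs one equivalence query and at most one preceding sweep, which makes at most $n$ membership queries. The total time is polynomial in $n$.

Suppose no query is answered *yes*, so that every call runs to completion. Call a formula *good* if its terms are distinct terms of $\phi$; for instance, $\perp$ is good. Choose a call *LEARN*$(\psi)$ in which $\psi$ is good and has as many terms as possible, and let $a$ be its counterexample. Since $\psi$ implies $\phi$, the assignment $a$ satisfies $\phi$ and not $\psi$.

Take $P$ protecting $a$ with $|P| < k$, and let $t$ be the term given by Lemma 2. As $a$ satisfies $t$, this term is not in $\psi$. Hence $\psi + t$ is good, and in particular $\psi$ has fewer than $k$ terms. When step 2 reaches $P$ and $Q = P - t$, it calls *LEARN*$(\psi + t)$. This contradicts the choice of $\psi$, and Theorem 1 is proved.

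## 5 An example

Let $k = 3$ and
$$\phi = X_1X_2 + \neg X_1X_3 + X_3X_4.$$
We follow one successful branch of the recursion, writing assignments as bit vectors.

Suppose the counterexample to $\perp$ is 1111. It satisfies the first and third terms, and $P = \{X_1\}$ protects it. The sweep accepts 1011, rejects 1001 and 1010, and returns $X_1X_3X_4$. Removing $Q = \{X_1\}$ leaves $X_3X_4$.

Suppose the counterexample to $X_3X_4$ is 1100, which is protected by $P = \{\neg X_3\}$. The sweep rejects 0100 and 1000, accepts 1101, and returns $X_1X_2\neg X_3$. Removing $Q = \{\neg X_3\}$ leaves $X_1X_2$.

Suppose the counterexample to $X_3X_4 + X_1X_2$ is 0010, which is protected by $P = \{\neg X_1, \neg X_4\}$. The sweep accepts 0110, rejects 0100, and returns $\neg X_1X_3\neg X_4$. Removing $Q = \{\neg X_4\}$ leaves $\neg X_1X_3$, and the next equivalence query is answered *yes*.

## 6 Remarks

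The corresponding theorem for CNF formulas with at most $k$ clauses follows by learning the negation of the target. One complements the answers to membership queries and negates each hypothesis by De Morgan's laws.

The exponent $k(k-1)$ can be halved, because the learner can switch off the terms it already has without guessing. In a call where $\psi$ has $j < k$ terms, return at once if $a$ satisfies $\psi$. Otherwise choose $P_0 \subseteq a$ by taking one literal contradicting each term of $\psi$, and try only the sets $P = P_0 \cup P_1$ with $P_1 \subseteq a$ and $|P_1| \leq k-1-j$. If $\psi$ is good, at most $k-1-j$ other terms of $\phi$ are false under $a$, so one of these sets protects $a$ and the proof goes through. Such a call has $O(n^{k-1-j})$ children, so for fixed $k$ there are $O(n^{k(k-1)/2})$ calls in all.
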